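# The Exact Price of Safe Exploration in Online Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A wrapper for online multiple testing keeps every rejection of a baseline procedure and adds some of its own. Hao, Zhou, Kong and Wei gave a wrapper that raises weighted regret by $O(\sqrt T)$ in the worst case and lowers it by $\Omega(\sqrt T)$ when a burst of signals follows a drought. They argued that these two orders are tied together. We determine the trade-off to first order, over all wrappers and for every baseline. Suppose that the worst-case overhead is at most $B\le1$ and that the burst begins at one of $N$ times. For a depleted baseline, the optimal regret reduction over $m$ burst rounds is
$$\Delta_0\Big(m-\frac{\log N}{I}-\frac{\log(1/B)}{\Gamma_0}\Big)_++o(m).$$
Here $\Delta_0$ is the oracle's gain per round and $I$ is the divergence of the burst from the null. The constant $\Gamma_0$ is its divergence from the streams on which rejection can be unprofitable. One label-free wrapper attains the bound without knowing the signal law, the start of the burst or the horizon. In particular, a linear gain is compatible with an exponentially small overhead, up to an exact exponent. No deterministic wrapper has this property.

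## 1 Introduction

Online Multiple Testing (OMT) decides on a stream of hypotheses one at a time. Standard procedures pay for tests from a budget that discoveries replenish [2–6]. A long run of nulls can exhaust this budget, and the signals that follow are then missed.

Hao, Zhou, Kong and Wei [1] measure the damage by *weighted regret*, a weighted count of false positives and false negatives. Their wrapper, DOMT, runs a baseline unchanged and raises its threshold by a random amount of order $t^{-1/2}$. The overhead is $O(\sqrt T)$ whatever the signal law [1, Theorem 5]. In a bursty environment with suitable weights, the gain is $\Omega(\sqrt T)$ [1, Theorem 6]. They call this gain order-optimal, arguing that recovery is bounded by a multiple of the exploration risk.

However, that argument concerns perturbations whose size is fixed in advance, and [1] leaves data-driven exploration open. This raises the question studied here: *if a wrapper may lose at most $B$ to its baseline in every environment, how much can it gain in a burst?*

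The overhead turns out to affect only how long the wrapper must wait before it gains at the oracle's rate. It must first locate the burst. It must then grow its allowance $B$ until it can afford to reject. We compute both delays and prove that they add.

Our **contributions** are: **(i) Lower bound**: a two-stage delay for every safe wrapper of every baseline, and a much stronger barrier for deterministic wrappers (Section 4). **(ii) Algorithm**: a wrapper that is safe in finite samples for any prescribed $B>0$ (Section 5). **(iii) Optimality**: a matching guarantee for unknown signal laws and, for known laws, the sharp cold-start tax over all horizons (Section 6). All proofs are in the appendix.

## 2 Related work

**Online testing.** Our accounting argument extends the one for alpha-investing [2, 3], and charging only large $p$-values is an idea of SAFFRON [6]. Cook et al. [7] optimize an investing rule for expected reward. Randomization and refunds improve particular procedures in [8–10]. The oracle comparisons in [11, 12] use known or estimated local false discovery rates. Lu et al. [13] recover from depletion when true states are revealed. The wrapper problem, the bursty model and the suggestion of discounted refunds come from [1], which is the closest work.

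**Safe prediction and betting.** When losses are observed, one can have very small regret to a default action and sublinear regret to the others [14, 16, 17]. Kapralov and Panigrahy [15] obtain exponentially small loss in bit prediction, with a trade-off that is optimal up to constants. Here the loss is never observed, and we seek exact constants. Our bets combine Kelly's criterion [18] with clipped likelihood ratios, which go back to Huber [19]; see [21] for a recent adaptive version. Lemma 1(a) is an instance of the duality between log-optimal bets and information projections [20]. The condition $\Delta_0>0$ is a form of Chi's criticality condition [22]. The detector and the first step of the lower bound follow standard change-point arguments [23, 24].

To our knowledge, the additive lower bound, its dependence on the baseline, and the matching wrapper are new.

## 3 Problem setup

**The sequential decision protocol.** Round $t$ has a hidden state $Y_t\in\{0,1\}$ and an observed $p_t\in[0,1]$. An *environment* is any law of the stream under which $p_t$ is uniform given the past and $Y_t=0$. Non-null $p$-values are unrestricted. An environment is *oblivious* if the pairs $(Y_t,p_t)$ are independent.

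A *baseline* rejects when $p_t\le\lambda_t$, where $\lambda_t\in[0,1]$ is any measurable function of $p_1,\dots,p_{t-1}$. A *wrapper* keeps these rejections. When $p_t>\lambda_t$ it may make an extra rejection, recorded by $d_t\in\{0,1\}$. The decision $d_t$ is a measurable function of $p_1,\dots,p_t$ and of a random seed independent of the stream.

**Evaluation metrics.** Weighted regret is $aV_T+bM_T$, where $V_T$ and $M_T$ count false positives and false negatives and $a,b>0$. We choose units so that $b=1$, and put $K=1+a$. The regret reduction is
$$D_T=\mathrm{Regret}^{\rm base}_T-\mathrm{Regret}^{\rm wrapper}_T=\sum_{t\le T}d_t\,\{1-K(1-Y_t)\}.$$
A wrapper is **$B$-safe** if $\mathbb E D_T\ge-B$ for every $T$ and every environment. For example, DOMT with amplitude $\kappa\alpha/\sqrt t$, switched off after round $T$, is $a\kappa\alpha\sqrt T$-safe.

**The bursty model.** Under $\mathbb P_n$ the first $n$ rounds are null. Later rounds are i.i.d.: each is null with probability $\pi\in(0,1)$, and otherwise its $p$-value has density $g$. We write $T=n+m$, and $\mathbb P_\infty$ for the all-null law. Throughout, we assume that
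$$g\text{ is nonincreasing},\qquad g(1-)=0,\qquad \int_0^1 g(p)\log^2(1/p)\,dp<\infty.\tag{1}$$
The middle condition makes $\pi$ identifiable. One-sided Gaussian alternatives and the Beta alternatives simulated in [1] satisfy (1). Let $f=\pi+(1-\pi)g$, with distribution function $F$.

A baseline is *depleted* if its expected total number of rejections is at most a constant $C_0$ under every $\mathbb P_n$. LOND and LORD++ [4, 5] at level $\alpha$ are depleted in the weak-signal regime of [1], where $g\le L$ and $L\alpha<1$. Indeed, their rejection counts satisfy $\mathbb E R_T\le L\,\mathbb E\sum_{t\le T}\lambda_t\le L\alpha(\mathbb ER_T+1)$.

**Three rates.** A burst round with extra-rejection probability $r(p)$ has expected gain $\int r\,(f-K\pi)$. Define
$$I=\int_0^1 f\log f,\qquad \Delta(\lambda)=\int_\lambda^1(f-K\pi)_+ .$$
Then $0<I<\infty$, and $\Delta(\lambda)\le1$ is the largest expected gain in a round with baseline threshold $\lambda$.

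Let $c_\lambda$ be the unique $c\in[\pi,1]$ such that
$$\int_0^1(c-f)_+=\int_\lambda^1(f-Kc)_+ .\tag{2}$$
The third rate comes from clipping $f$ at this level:
$$q_\lambda(p)=\begin{cases}\max\{f(p),c_\lambda\},&p\le\lambda,\\ \min\{\max\{f(p),c_\lambda\},Kc_\lambda\},&p>\lambda,\end{cases}\qquad\Gamma(\lambda)=\int_0^1 f\log\frac f{q_\lambda}.$$
A stream with density $q_\lambda$ can have null proportion $c_\lambda$, and then no extra rejection is profitable. We write $\Delta_0=\Delta(0)$ and $\Gamma_0=\Gamma(0)$.

**The frontier.** For an integer $\ell\ge0$ and a real $y$, define
$$\mathcal V_{n,m}(\ell,y)=\mathbb E_n\sum_{t=n+\ell+1}^{n+m}\Delta(\lambda_t)\,\mathbf 1\{\Lambda_t\ge y\},\qquad \Lambda_t=\sum_{s=n+\ell+1}^t\Gamma(\lambda_s).\tag{3}$$
This is the gain of an oracle that waits for $\ell$ burst rounds, and then waits until the clock $\Lambda_t$ reaches $y$. Put
$$\ell_N=\lceil(\log N)/I\rceil,\qquad y_B=\max\{\log(1/B),0\}.$$
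Below, $\omega_m\to0$ denotes a sequence that depends only on $(\pi,g,a)$.

**Lemma 1 (Properties of the rates).**

(a) *The function $q_\lambda$ is a density. It minimizes $\int f\log(f/q)$ over densities $q$ with $\operatorname{ess\,sup}_{(\lambda,1]}q\le K\operatorname{ess\,inf}_{[0,1]}q$. In particular, $\Gamma(\lambda)\le I$.*

(b) *The functions $\Delta$ and $\Gamma$ are continuous and have the same zeros.*

(c) *The value $\mathcal V_{n,m}$ is nonincreasing in $\ell$ and $y$. For each $\eta>0$ there is a constant $C_\eta$, depending only on $(\eta,\pi,g,a)$, such that for all $u\ge0$,*
$$\mathcal V_{n,m}(\ell,y)-\mathcal V_{n,m}(\ell,y+u)\le\eta m+C_\eta(u+I).$$

## 4 The inevitability of a two-stage delay

### 4.1 The safety barrier

**Theorem 1 (Lower bound for all wrappers).** *For every baseline, every $B>0$, every $B$-safe wrapper and every set $\mathcal N$ of $N$ nonnegative integers,*
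$$\frac1N\sum_{n\in\mathcal N}\mathbb E_nD_{n+m}\le\frac1N\sum_{n\in\mathcal N}\mathcal V_{n,m}(\ell_N,y_B)+\omega_m m.$$
*If the wrapper is $B$-safe only over oblivious environments, the bound holds with every $\lambda_t$ in (3) replaced by $0$.*

The wrapper may know $\pi$, $g$, $m$ and $\mathcal N$. The proof is deferred to Appendix B.1.

**Remark 1 (Why the delays add).** Safety under the all-null law forces the wrapper to spread its allowance over $N$ possible starts. It therefore typically earns little more than $B$ during the first $(\log N)/I$ burst rounds. The environment may then switch to the densities $q_{\lambda_t}$. Evidence collected before the switch gives no protection against it, so the wrapper needs a further $\log(1/B)$ nats of evidence.

### 4.2 The deterministic barrier

**Theorem 2 (Randomization is necessary).** *Every deterministic $B$-safe wrapper satisfies*
$$\mathbb E_nD_{n+m}\le\frac{Bm}{a}+m^2F\Big(\frac{B}{a\pi m}\Big).$$
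*For $B=e^{-\vartheta m}$ with any fixed $\vartheta>0$, the right side tends to zero. If $g\le L$, then also $\mathbb E_nD_{n+m}\le LBm/(a\pi)$.*

The proof, in Appendix B.2, uses an environment that reacts to past $p$-values.

**Remark 2 (Random and deterministic offsets).** An appendix of [1] observes that, for a concave alternative distribution, replacing a random offset by its mean can only help in that round. Theorems 2 and 4 show that randomness is nevertheless essential when the overhead is small.

## 5 The fractional-refund algorithm and safety guarantees

### 5.1 The fractional-refund mechanism

The wrapper keeps its own account. The account is credited with the *probability* of an extra rejection, whether or not the rejection occurs. This lets a tiny balance compound long before any extra discovery is made.

**The bet.** Let $h$ be a positive nonincreasing step density, $\lambda$ a baseline threshold and $w>0$ the current wealth. Set
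$$x(p)=\min\Big\{\frac1w,\Big(\frac{h(p)}{Kc}-1\Big)_+\Big\}\mathbf 1\{p>\lambda\}-\Big(1-\frac{h(p)}c\Big)_+,\tag{4}$$
where $c\in[\min h,1]$ solves
$$K\int x_+=\int x_-.\tag{5}$$
Here $x_+$ and $x_-$ are the positive and negative parts. The difference $\int x_--K\int x_+$ is continuous and strictly increasing in $c$. It is nonpositive at $c=\min h$. It is nonnegative at $c=1$, because $\int(1-h)_+=\int(h-1)_+\ge\int(h-K)_+$. Hence $c$ exists and is unique. Also $-1<x\le1/w$.

**The gate.** Let $\gamma_i\propto1/(i\log^2(i+1))$ sum to one. Let $\phi_1,\phi_2,\dots$ list the positive, non-uniform, rational-valued densities that are constant on the cells of some equal partition of $[0,1]$. Put $S_0=0$ and
$$S_t=\sum_{i,j\le t}\gamma_i2^{-j}\prod_{s=i}^t\phi_j(p_s).$$
Round $t$ is *active* if $S_{t-1}\ge1$.

> **Algorithm 1 (Fractional-refund wrapper).** The inputs are a baseline, $K$ and $B\in(0,1]$. Start with wealth $w=0$. In inactive rounds, follow the baseline. If round $t$ is the $k$-th active round:
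>
> 1. **Deposit.** Add $B/(k(k+1))$ to $w$.
> 2. **Estimate.** Divide $[0,1]$ into $J=\lceil k^{1/4}\rceil$ equal right-closed cells. Count the $k-1$ earlier active $p$-values in each cell. Sort the heights $J(1+\text{count})/(k-1+J)$ in decreasing order to obtain $h$.
> 3. **Decide.** Compute $x$ from $(h,\lambda_t,w)$ and draw $Z_t$ uniformly from $[0,1]$. Reject if $p_t\le\lambda_t$ or $Z_t<wx_+(p_t)$.
> 4. **Refund.** Replace $w$ by $w(1+x(p_t))$, regardless of $Z_t$.

For $B>1$, run the algorithm with $B=1$. Since $x_+$ is nonincreasing on $(\lambda_t,1]$, Step 3 uses a random threshold $\lambda_t+\xi_t$ with $\xi_t\ge0$. It is thus a perturbation of the same kind as DOMT.

### 5.2 Finite-sample safety

**Theorem 3 (Safety).** *Consider an account that starts empty and receives total deposits of at most $B$. In round $t$, with wealth $w_t$, choose from past $p$-values a payoff function $X_t$ such that*
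$$-w_t\le X_t\le1,\qquad X_t\le0\text{ on }[0,\lambda_t],\qquad K\int(X_t)_+\le\int(X_t)_-.\tag{6}$$
*Make an extra rejection with probability $X_t(p_t)_+$, and add $X_t(p_t)$ to the account. This wrapper is $B$-safe. In particular, Algorithm 1 is $B$-safe.*

**Remark 3 (Error rates).** Let $V'_T$ and $R'_T$ count the false and total extra rejections. Safety says exactly that $\mathbb EV'_T\le(\mathbb ER'_T+B)/K$, which is the marginal FDR criterion of [2]. Thus, if $K\ge1/\alpha$, a baseline guarantee $\mathbb EV_T\le\alpha(\mathbb ER_T+\eta_0)$ survives with $\eta_0+B$ in place of $\eta_0$. Under the all-null law, the probability of ever departing from the baseline is at most $B/a$.

## 6 The advantage of the fractional-refund algorithm

**Theorem 4 (Optimality for every baseline).** *For every baseline, $B>0$ and $n\ge0$, Algorithm 1 satisfies*
$$\mathbb E_nD_{n+m}\ge\mathcal V_{n,m}(\ell_{n+1},y_B)-\omega_m m.$$

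For $\mathcal N=\{0,\dots,N-1\}$ we have $\ell_{n+1}\le\ell_N$. Theorems 1 and 4 therefore match up to $o(m)$, uniformly in $N$, $B$ and the baseline.

*Proof sketch.* The gate opens after about $\ell_{n+1}$ burst rounds. While wealth is small, its logarithm grows at rate $\Gamma(\lambda_t)$. Afterwards, every round that falls appreciably short of the oracle raises expected log-wealth by a constant. Wealth grows at most linearly, so only $o(m)$ such rounds occur. The full proof is in Appendix C.3.

**Corollary 1 (The overhead–gain frontier).** *Let the baseline be depleted and let $\Delta_0>0$. Uniformly in $N$ and $B$,*
$$\sup_{B\text{-safe}}\frac1N\sum_{n=0}^{N-1}\mathbb E_nD_{n+m}=\Delta_0\Big(m-\frac{\log N}I-\frac{y_B}{\Gamma_0}\Big)_++o(m).$$
*For $n=\lfloor\rho T\rfloor$ and $B=e^{-\vartheta T}$, with $\rho\in(0,1)$ and $\vartheta\ge0$ fixed,*
$$\sup_{B\text{-safe}}\mathbb E_nD_T=\Delta_0\Big(1-\rho-\frac\vartheta{\Gamma_0}\Big)_+T+o(T).$$
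*Algorithm 1 attains both values. Neither changes if safety is required only over oblivious environments.*

In the regime of [1], a linear gain is thus possible exactly when $\vartheta<(1-\rho)\Gamma_0$. An overhead of order $\sqrt T$ offers no first-order advantage over a constant one.

In a long burst, the $o(m)$ term can hide both delays. When the signal law is known, they account for the entire shortfall to first order, however long the burst lasts.

**Theorem 5 (The sharp cold-start tax).** *Let the baseline be depleted, let $\Delta_0>0$, and allow wrappers to know $(\pi,g)$. As $\log N+y_B\to\infty$,*
$$\inf_{B\text{-safe}}\ \max_{0\le n<N}\ \sup_{m\ge1}\big(\Delta_0m-\mathbb E_nD_{n+m}\big)=(1+o(1))\,\Delta_0\Big(\frac{\log N}I+\frac{y_B}{\Gamma_0}\Big).$$

**Remark 4 (The phase transition).** The threshold for the ratio $b/a$ in [1, Remark 11] is
$$\frac{\pi}{\mu(1-\pi)}+\frac1{\mu(1-\pi)}\cdot\frac{\sqrt\rho}{1-\sqrt\rho},$$
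where $\mu$ is a lower bound on the slope of the alternative distribution near zero. Our condition $\Delta_0>0$ says that $b/a$ exceeds the first term with $\mu=g(0+)$. The second term is therefore specific to the DOMT schedule. The unavoidable cost of the drought is logarithmic in its length.

## 7 A worked example

Take $a=b=1$, $\pi=1/2$ and $g(p)=2(1-p)$, with LOND at level $0.05$ as the baseline. Then $f(p)=3/2-p$, and (2) gives $c_0=2/3$. Direct integration yields $\Delta_0=1/8$ and
$$I=\tfrac98\log\tfrac32+\tfrac18\log2-\tfrac12\approx0.0428,\qquad\Gamma_0=\tfrac98\log\tfrac98+\tfrac18\log\tfrac43-\tfrac16\approx0.00180.$$
The tax is asymptotically about $2.9\log N+69\log(1/B)$.

At $\rho=1/2$, these weights fall below the threshold in Remark 4, so [1] guarantees no gain. Algorithm 1 gains $T/16+o(T)$ for any overhead $B=e^{-o(T)}$.

## 8 Conclusion

Safe exploration costs two consecutive delays, one to locate the burst and one to finance rejections. Their rates are explicit, and a single randomized wrapper attains both for every baseline. The optimality statements are asymptotic and use (1), whereas safety holds in finite samples and in every environment. We do not claim finite-sample control of the expected false discovery proportion.

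## Organization of the Appendix

- **Appendix A** proves Lemma 1.
- **Appendix B** proves the two lower bounds.
- **Appendix C** proves safety, optimality, the frontier formulas and the sharp tax.

In Appendices B.1 and C.3, asymptotic notation refers to $m\to\infty$ with $(\pi,g,a)$ and an accuracy $\varepsilon$ fixed. It is uniform in everything else. We repeatedly use the following consequence of Kolmogorov's maximal inequality.

**(M)** A martingale that starts at zero and has conditional increment variances at most $\sigma^2$ stays in $[-m^{2/3},m^{2/3}]$ for $m$ steps, except with probability at most $\sigma^2m^{-1/3}$.

## A Deferred Proofs for Section 3

Since $f$ is a nonincreasing density, $\pi\le f(p)\le F(p)/p\le1/p$. Since $f(1-)=\pi$, the left side of (2) increases strictly from zero on $[\pi,1]$. The right side is nonincreasing, and at $c=1$ it is at most $\int(f-1)_+=\int(1-f)_+$. Thus $c_\lambda$ exists and is unique. Moreover $\pi\le q_\lambda(p)\le1/p$, so
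$$\Big|\log\frac{f(p)}{q_\lambda(p)}\Big|\le\log\frac1{\pi p}.\tag{7}$$
By (1), the right side is square-integrable under $f$.

**Proof of Lemma 1.** (a) Equation (2) says that clipping preserves total mass. Put $x=f/q_\lambda-1$. Then
$$x_+=\frac{(f-Kc_\lambda)_+}{Kc_\lambda}\mathbf 1\{p>\lambda\},\qquad x_-=\frac{(c_\lambda-f)_+}{c_\lambda},$$
so $K\int x_+=\int x_-$. Any $q$ in the stated class therefore has $\int qx\le0$. By Jensen's inequality, $\int f\log(q/q_\lambda)\le\log\int q(1+x)\le0$. The class contains both $q_\lambda$ and the uniform density.

(b) Both sides of (2) are jointly continuous and the root is unique, so $c_\lambda$ is continuous. Dominated convergence with (7) gives continuity of $\Gamma$. Continuity of $\Delta$ is immediate. Finally,
$$\Gamma(\lambda)=0\iff q_\lambda=f\text{ a.e.}\iff c_\lambda=\pi\iff\Delta(\lambda)=0.$$

(c) Monotonicity follows from (3). By (b), $\Gamma$ is bounded away from zero on the compact set $\{\Delta\ge\eta\}$. Hence $\Delta\le\eta+C_\eta\Gamma$ for some $C_\eta$. The sum of $\Gamma(\lambda_t)$ over rounds with $y\le\Lambda_t<y+u$ is at most $u+I$, which proves the bound. ∎

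## B Deferred Proofs for Section 4

### B.1 Proof of Theorem 1 (Lower Bound for All Wrappers)

Let $r_t=r_t(p_1,\dots,p_t)$ be the probability, over the seed alone, that $d_t=1$. In every environment we may replace $d_t$ by $r_t$ inside $\mathbb ED_T$. Fix $\varepsilon\in(0,1)$ and put
$$m_0=\min\{m,(\ell_N-\lceil\varepsilon m\rceil)_+\},\qquad s=n+m_0,\qquad\theta=e^{-\varepsilon Im/2},\qquad U_t=\mathbb E_\infty\sum_{i\le t}r_i.$$
At most $\varepsilon m+1$ rounds $t\le T$ satisfy $s<t\le n+\ell_N$. Call them *intermediate*.

**Step 1: Locating the burst.** Suppose that $m_0>0$. Then $N\ge e^{\varepsilon Im}$ and $m_0I\le\log N+I-\varepsilon Im$. Let
$$\mathcal A_n=\Big\{\prod_{t=n+1}^sf(p_t)\le\theta N\Big\}.$$
Chebyshev's inequality gives $\mathbb P_n(\mathcal A_n^c)=o(1)$. The product is the likelihood ratio of $\mathbb P_n$ to $\mathbb P_\infty$ for $p_1,\dots,p_s$. Hence
$$\mathbb E_n\Big[\mathbf 1_{\mathcal A_n}\sum_{t=n+1}^sr_t\Big]\le\theta N\,(U_{n+m_0}-U_n).\tag{8}$$
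If $m_0=0$, take $\mathcal A_n$ to be the whole space, so that (8) still holds. As $n$ varies, each round lies in at most $m$ of the windows $(n,n+m_0]$.

**Step 2: The case $B\ge1$.** Here $y_B=0$. We claim that $N^{-1}\sum_n\mathbb E_nD_{n+m_0}\le o(m)$. This is clear if $m_0=0$, so let $m_0>0$.

We always have $\mathbb E_nD_{n+m_0}\le m-aU_n$, so starts with $U_n>m/a$ contribute nothing positive. If other starts remain, let $n^*$ be the largest. By (8), the starts $n\le n^*-m_0$ contribute at most
$$\theta mU_{n^*}+o(m)\le\theta m^2/a+o(m)$$
to the average. At most $m$ starts remain, and they contribute at most $m^2/N=o(1)$. This proves the claim.

Intermediate rounds add at most $\varepsilon m+1$, and later rounds add at most $\mathcal V_{n,m}(\ell_N,0)$. Letting $m\to\infty$ and then $\varepsilon\to0$ settles this case. From now on, $B<1$.

**Step 3: Little is earned before round $s$.** Safety under $\mathbb P_\infty$ gives $U_t\le B/a$ for all $t$. Let $\bar r=\sum_{t\le s}r_t$. By (8),
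$$\frac1N\sum_n\mathbb E_n[\bar r\,\mathbf 1_{\mathcal A_n}]\le(1+\theta m)B/a.$$
Markov's inequality then yields
$$\frac1N\sum_n\mathbb P_n(\bar r>\sqrt m\,B)=o(1).\tag{9}$$

**Step 4: An unprofitable continuation.** Fix a prefix $z=(p_1,\dots,p_s)$ with $\bar r\le\sqrt m\,B$. Define an environment $\mathbb Q_z$ whose first $s$ rounds are non-null, with $p$-values $z$. In each later round, its conditional $p$-value density and null probability are
$$\tilde q_t=(1-\tfrac1m)q_{\lambda_t}+\tfrac1m,\qquad\tilde c_t=(1-\tfrac1m)c_{\lambda_t}+\tfrac1m.$$
This is possible because $\tilde q_t\ge\tilde c_t$.

On $(\lambda_t,1]$ we have $\tilde q_t-K\tilde c_t\le-a/m$ and $\tilde q_t\le K$. The conditional expected gain in round $t>s$ is therefore
$$\int r_t\,(\tilde q_t-K\tilde c_t)\le-\frac a{Km}\int r_t\,\tilde q_t.$$
The prefix earns exactly $\bar r$. Safety under $\mathbb Q_z$ thus gives
$$\mathbb E_{\mathbb Q_z}\sum_{t=s+1}^Tr_t\le\frac{Km}a(B+\bar r)\le\frac{2K}a\,m^{3/2}B.$$
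Let $\mathcal L_t=\prod_{i=s+1}^tf(p_i)/\tilde q_i(p_i)$. Changing measure term by term, we obtain
$$\mathbb E_n\Big[\sum_{t=s+1}^Tr_t\,\mathbf 1\Big\{\mathcal L_t\le\frac1{m^2B}\Big\}\ \Big|\ z\Big]\le\frac{2K}{a\sqrt m}.\tag{10}$$

**Step 5: Comparing the likelihood ratio with the clock.** For $m\ge2$ we have $(1-1/m)^{-m}\le4$. By (7) and (M), with $\mathbb P_n$-probability $1-o(1)$,
$$\log\mathcal L_t\le\log4+\sum_{i=s+1}^t\Gamma(\lambda_i)+m^{2/3}\qquad\text{for all }s<t\le T.\tag{11}$$
Use the clock (3) with $\ell=\ell_N$. Call a round $t\in(n+\ell_N,T]$ *early* if $\Lambda_t<y_B-(I+1)\varepsilon m$. This property is determined before round $t$.

Intermediate rounds contribute at most $I(\varepsilon m+1)$ to the sum in (11). For large $m$, (11) therefore gives $\log\mathcal L_t\le y_B-2\log m$ in every early round. By (9), (10) and (11), the early rounds and the rounds in $(n,s]$ together contain $o(m)$ expected extra rejections, on average over $n$.

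Drought rounds have nonpositive gain. Intermediate rounds gain at most one each. Every remaining round has conditional expected gain at most $\Delta(\lambda_t)$. Hence
$$\frac1N\sum_n\mathbb E_nD_{n+m}\le\frac1N\sum_n\mathcal V_{n,m}\big(\ell_N,\,y_B-(I+1)\varepsilon m\big)+\varepsilon m+o(m).$$
By Lemma 1(c), the right side exceeds the average of $\mathcal V_{n,m}(\ell_N,y_B)$ by at most $\{\eta+C_\eta(I+1)\varepsilon+\varepsilon+o(1)\}m$. Let $m\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$.

For the oblivious statement, use $(q_0,c_0)$ in every round of Step 4, and bound $\Delta(\lambda_t)$ by $\Delta_0$. The argument invokes safety only under $\mathbb P_\infty$ and $\mathbb Q_z$, which are now both oblivious. ∎

### B.2 Proof of Theorem 2 (Randomization Is Necessary)

Let $A_t\subset(\lambda_t,1]$ be the extra-rejection region, which is determined by past $p$-values. Let $\tau$ be the time of the first extra rejection under $\mathbb P_n$.

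Consider the environment that copies $\mathbb P_n$ through round $\tau$, except that it replaces $p_\tau$ by $0$ if $Y_\tau=1$. After $\tau$ it produces non-null zeros. Null $p$-values remain conditionally uniform, and a zero is never an extra rejection. The gain in this environment is $-a\mathbf 1\{\tau\le T,Y_\tau=0\}$. Safety gives $\mathbb P_n(\tau\le T,Y_\tau=0)\le B/a$. Consequently,
$$\mathbb P_n(\tau\le n)\le\frac Ba,\qquad\mathbb E_n\sum_{t\le T}|A_t|\mathbf 1\{\tau\ge t\}\le\frac B{a\pi},$$
where $|A_t|$ is Lebesgue measure.

Since $f$ is nonincreasing, $\int_Af\le F(|A|)$ and $F$ is concave. Jensen's inequality gives $\mathbb P_n(n<\tau\le T)\le mF(B/(a\pi m))$. If $g\le L$, we also obtain $\mathbb P_n(\tau\le T)\le LB/(a\pi)$. Both bounds in the theorem follow from $D_T\le m\mathbf 1\{\tau\le T\}$.

Finally, $F(u)\log^2(1/u)\le\int_0^uf(p)\log^2(1/p)\,dp\to0$ as $u\to0$. This proves the claim for $B=e^{-\vartheta m}$. ∎

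## C Deferred Proofs for Sections 5 and 6

### C.1 Proof of Theorem 3 (Safety)

Condition on the past stream. Given $Y_t=1$ and $p_t$, the expected gain is $X_t(p_t)_+\ge X_t(p_t)$. Given $Y_t=0$, it is $-a\int(X_t)_+$, which is at least $\int X_t$ by (6). Thus $\mathbb ED_T\ge\mathbb E\sum_{t\le T}X_t(p_t)$. The sum equals the final wealth minus the deposits, so it is at least $-B$.

Algorithm 1 uses $X_t=wx$ in active rounds and $X_t=0$ otherwise. These payoffs satisfy (6) by (4) and (5). ∎

### C.2 Analysis of One Round

Let $H(p)=2F(p)/p$. Then $H(p)\le2/p$, and $\int H=2\int f(p)\log(1/p)\,dp<\infty$. For $0<\delta\le\pi/2$, let $\mathcal H_\delta$ be the set of nonincreasing step densities $h$ with $\pi-\delta\le h\le H$ and $\|h-f\|_1\le\delta$.

The bet (4) has expected log-growth and expected gain
$$\psi=\int f\log(1+x),\qquad v=\int(f-K\pi)\,wx_+.$$
For $h\in\mathcal H_\delta$,
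$$|\log(1+x(p))|\le\log\frac4{\pi p},\qquad v\ge-(K+1)\delta.\tag{12}$$
The first bound uses $\pi/2\le h\le2/p$ and $\pi/2\le c\le1$. For the second, note that $0\le wx_+\le1$, and that $x>0$ implies $h>K(\pi-\delta)$.

**Lemma 2 (Growth or gain).** *For every $\varepsilon>0$ there is $\beta\in(0,\pi/2]$ such that, for all $h\in\mathcal H_\beta$, $\lambda\in[0,1]$ and $w>0$:*

(i) $\psi\ge-\varepsilon$;

(ii) *if $w\le\beta$, then $\psi\ge\Gamma(\lambda)-\varepsilon$;*

(iii) *if $\psi\le\beta$, then $v\ge\Delta(\lambda)-\varepsilon$.*

*Proof.* Otherwise, one of the three assertions fails along a sequence $(h_i,\lambda_i,w_i)$ with $\beta_i\to0$. Pass to a subsequence such that
$$h_i\to f\text{ a.e.},\qquad\lambda_i\to\lambda,\qquad w_i\to w\in[0,\infty],\qquad c_i\to c\in[\pi,1].$$
Then $x_i\to x$ a.e., where $x$ is given by (4) with $(f,\lambda,w,c)$ and the conventions $1/0=\infty$ and $1/\infty=0$. Since $|x_i|\le2H/\pi$, the limit satisfies (5). By (12), $\psi_i\to\psi=\int f\log(1+x)$.

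For each $p$, the value $x(p)$ maximizes the strictly concave function
$$u\mapsto f(p)\log(1+u)-c\,(Ku_+-u_-),\qquad u>-1,$$
subject to $u\le0$ if $p\le\lambda$, and to $u\le1/w$ otherwise. This function vanishes at the feasible point $u=0$. Integrating and using (5) gives $\psi\ge0$, with equality only if $x=0$ a.e. This rules out a failure of (i).

If (ii) fails, then $w=0$ and (5) becomes (2). Hence $c=c_\lambda$, $1+x=f/q_\lambda$ and $\psi=\Gamma(\lambda)$. By continuity of $\Gamma$, this is a contradiction.

If (iii) fails, then $\psi=0$. So $x=0$ a.e., which forces $c=\pi$. There are two cases.

- If $w<\infty$, then $f\le K\pi$ a.e. on $(\lambda,1]$. Thus $\Delta(\lambda)=0$, while $\liminf v_i\ge0$ by (12).
- If $w=\infty$, then $w_i(x_i)_+\to\mathbf 1\{p>\lambda,\ f>K\pi\}$ a.e. on $\{f\ne K\pi\}$. Thus $v_i\to\Delta(\lambda)$ by dominated convergence.

Both cases contradict $v_i<\Delta(\lambda_i)-\varepsilon$. ∎

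### C.3 Proof of Theorem 4 (Optimality for Every Baseline)

We may assume $B\le1$. Fix $\varepsilon\in(0,1)$ and take $\beta$ from Lemma 2. Put
$$\ell=\ell_{n+1},\qquad t_1=n+\ell+\lceil\varepsilon m\rceil,\qquad t_2=t_1+\lceil\varepsilon m\rceil.$$
If $t_2\ge T$, then $\mathcal V_{n,m}(\ell,y_B)\le2\varepsilon m+2$, and $\mathbb E_nD_T\ge-1$ by safety. This suffices, as $\varepsilon$ is arbitrary. Assume therefore that $t_2<T$, so that $\log(n+1)\le Im$.

**Step 1: Few drought rounds are active.** We have
$$S_t\le\bar S_t=\sum_{i,j\ge1}\gamma_i2^{-j}\prod_{s=i}^t\phi_j(p_s),$$
where empty products equal one. Under $\mathbb P_\infty$, the process $\bar S_t$ is the likelihood-ratio martingale of a countable mixture. Each component is singular to $\mathbb P_\infty$ by the strong law, so the mixture is singular too. Hence $\bar S_t\to0$ almost surely, and only finitely many rounds are active under $\mathbb P_\infty$.

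It follows that the number $\nu$ of active drought rounds is at most $m^{1/4}$ with probability $1-o(1)$, uniformly in $n$.

**Step 2: The gate opens in time.** Let $f_J$ be $f$ averaged over each of $J$ equal cells. Then $f_J\to f$ a.e. and in $L^1$. By Fatou's lemma, $\int f\log f_J=\int f_J\log f_J$ has lower limit at least $I$. Rational approximation gives an index $j$ with $\int f\log\phi_j\ge(1-\varepsilon/2)I$.

By (M), with probability $1-o(1)$, all $t\in[t_1,T]$ satisfy
$$\log S_t\ge\log(\gamma_{n+1}2^{-j})+(t-n)I-\tfrac12\varepsilon Im-m^{2/3}\ge\tfrac12\varepsilon Im-m^{2/3}-O(\log m)\ge0.$$
Every round in $(t_1,T]$ is then active. Together with Step 1, this shows that every round in $(t_2,T]$ has active index $k\in[\varepsilon m,2m]$.

**Step 3: The estimates are accurate.** Whether a round is active depends only on earlier $p$-values. The $p$-values of the active burst rounds are therefore i.i.d. with density $f$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the first $i$ of them, and take a union bound over $i\le m$. With probability $1-o(1)$, all interval counts are then within $m^{0.6}$ of their expectations.

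For $k\in[\varepsilon m,2m]$, each unsorted height consequently differs from $f_J$ by at most
$$\frac Jk\,(1+\nu+J+m^{0.6})=O(m^{-0.15}).$$
Sorting preserves this bound because $f_J$ is nonincreasing. Also $\pi\le f_J(p)\le F(p)/p$, and $F(p)/p\ge1$. Hence there is a deterministic sequence $\delta_m\to0$ such that, with probability $1-o(1)$, every round in $(t_2,T]$ uses an estimate in $\mathcal H_{\delta_m}$.

**Step 4: Total growth is bounded.** Let $w_t$ be the wealth after the deposit in round $t$. Let $x_t,\psi_t,v_t$ refer to that round's bet, and set them to zero in inactive rounds.

Apply (M) to the increments $\log(1+x_t(p_t))-\psi_t$ for $t>t_2$, keeping only active rounds whose estimate lies in $\mathcal H_{\delta_m}$. This selection is predictable, and (12) bounds the variances. Let $\mathcal E$ be the intersection of the resulting event with those of Steps 1–3. Then $\mathbb P_n(\mathcal E)=1-o(1)$. Deposits only raise wealth, so on $\mathcal E$,
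$$\sum_{i=s}^{t-1}\psi_i\le\log\frac{w_t}{w_s}+2m^{2/3},\qquad\frac B{6m^2}\le w_t\le2m\qquad(t_2<s\le t\le T).\tag{13}$$
The lower bound on $w_t$ comes from the current deposit. The upper bound holds because each active round pays at most one.

**Step 5: Wealth becomes large in time.** Work on $\mathcal E$, with $m$ so large that $\delta_m\le\beta$. Let $\tau$ be the first round in $(t_2,T]$ with $w_\tau>\beta$, and set $\tau=T$ if there is none. Lemma 2(ii) and (13) give
$$\sum_{t_2<t<\tau}\Gamma(\lambda_t)\le y_B+\varepsilon m+o(m).$$
Since $\Gamma\le I$, it follows for large $m$ that
$$\Lambda_\tau<y_B+(2I+2)\varepsilon m.\tag{14}$$

**Step 6: Almost all later rounds are nearly optimal.** If $\tau<T$, then (13) gives
$$\sum_{\tau\le t<T}\psi_t\le\log(2m/\beta)+2m^{2/3}=o(m).$$
Since $\delta_m\to0$, Lemma 2(i) gives $\psi_t\ge-o(1)$ uniformly. Therefore only $o(m)$ rounds after $\tau$ have $\psi_t>\beta$. In the other rounds after $\tau$, Lemma 2(iii) gives $v_t\ge\Delta(\lambda_t)-\varepsilon$. By (12), every round after $t_2$ has $v_t\ge-o(1)$. Thus, on $\mathcal E$,
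$$\sum_{t=t_2+1}^Tv_t\ge\sum_{t=\tau+1}^T\Delta(\lambda_t)-\varepsilon m-o(m).$$

Off $\mathcal E$, use $v_t\ge-a$ and $\Delta\le1$. Safety gives $\mathbb E_nD_{t_2}\ge-1$. Taking expectations and using (14), we obtain
$$\mathbb E_nD_T\ge\mathcal V_{n,m}\big(\ell,\,y_B+(2I+2)\varepsilon m\big)-\varepsilon m-o(m).$$
Apply Lemma 1(c), and let $m\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. ∎

### C.4 Proof of Corollary 1 (The Overhead–Gain Frontier)

Since $F(\lambda)\ge\lambda$, depletion implies $\mathbb E_n\sum_t\lambda_t\le C_0$. By Lemma 1(b), both
$$\sum_{t=n+1}^T|\Delta(\lambda_t)-\Delta_0|\qquad\text{and}\qquad e_m=\sum_{t=n+1}^T|\Gamma(\lambda_t)-\Gamma_0|$$
have expectation $o(m)$, uniformly in $n$. Replacing every $\lambda_t$ by $0$ changes at most $2e_m/\Gamma_0+1$ indicators in (3). Hence, uniformly in $n$, $\ell$ and $y\ge0$,
$$\mathcal V_{n,m}(\ell,y)=\Delta_0(m-\ell-y/\Gamma_0)_++o(m).$$
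Now apply Theorems 1 and 4. For the second formula, take $\mathcal N=\{n\}$ and note that $\ell_{n+1}=O(\log T)$. ∎

### C.5 Proof of Theorem 5 (The Sharp Cold-Start Tax)

For the lower bound, take $m=\lceil(\log N)/I+y_B/\Gamma_0\rceil$. The second part of Theorem 1 gives some $n<N$ with $\mathbb E_nD_{n+m}\le1+\omega_mm$, as required.

For the upper bound, assume $B\le1$ and fix $\varepsilon>0$. Constants $C$ may depend on $(\pi,g,a,\varepsilon,C_0)$, but not on $n$, $m$ or $B$.

**Step 1: Payoffs.** Choose $u\ge1$ so large that $x=\min\{f/q_0-1,u\}$ has
$$\Gamma'=\int f\log(1+x)\ge\Gamma_0/(1+\varepsilon).$$
Then $\pi-1\le x\le u$, $K\int x_+\le\int x_-$ and $\int fx>0$. Also, $x>0$ only where $f>K\pi$.

Let $p^*=\sup\{p:f(p)>K\pi\}\in(0,1)$. For $0<\zeta<1-p^*$, set $b_0=Kp^*/\zeta$ and
$$X^\circ=\mathbf 1_{[0,p^*]}-b_0\mathbf 1_{(1-\zeta,1]}.$$
As $\zeta\to0$, we have $\int fX^\circ\to F(p^*)-K\pi p^*=\Delta_0$. Fix $\zeta$ with $\int fX^\circ>0$.

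Put $w_-=1/u$ and $w_+=b_0+2$. At wealth $w$, use the payoff $\min\{w,w_-\}\,x$ if $w<w_+$, and $X^\circ$ otherwise. On $[0,\lambda_t]$, replace positive values of the payoff by zero. The resulting payoffs satisfy (6).

**Step 2: Deposits.** For each $k\ge1$, deposit $B2^{-k}$ when $S_t$ first reaches $2^k$. By Theorem 3, the wrapper is $B$-safe.

Let $k^*$ be the smallest index whose level is not reached during the drought, and let $\sigma>n$ be the time at which it is reached. Ville's inequality for $\bar S_t$ gives $\mathbb P_n(k^*>k)\le2^{-k}$. Hence $\mathbb E_nk^*\le2$.

Choose $j$ with $\int f\log\phi_j\ge I/(1+\varepsilon)$. The time $\sigma$ is at most the first $t\ge n+j$ at which
$$\sum_{s=n+1}^t\log\phi_j(p_s)\ge\log(2^{k^*+j}/\gamma_{n+1}).$$
The increments are bounded, so the overshoot is at most $C$. Wald's identity, applied conditionally on the drought, gives
$$\mathbb E_n(\sigma-n)\le(1+2\varepsilon)\frac{\log(n+1)}I+C.\tag{15}$$

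**Step 3: Time spent at low wealth.** The payoffs $w_-x$ and $X^\circ$ are bounded and have positive mean under $f$. Choose $\theta>0$ such that $\int fe^{-\theta w_-x}<1$ and $\int fe^{-\theta X^\circ}<1$. Define the decreasing function
$$\Psi(w)=\frac1{\Gamma'}\Big(\log\frac{w_+}w\Big)_++C_1e^{-\theta w}.$$
Consider one burst round, ignoring for now the baseline and the deposits.

- If $0<w<w_-$, the next wealth is at most $w_+$. The first term of $\Psi$ falls by exactly one in expectation. By convexity, $\int fe^{-\theta wx}\le1$, so the second term does not rise in expectation.
- If $w_-\le w\le w_++b_0$, the next wealth is at least $\pi w_-$. The first term therefore rises by at most a constant. The second falls in expectation by at least a fixed positive multiple of $C_1$. Choose $C_1$ so that the total expected fall is at least one.
- If $w>w_++b_0$, the first term stays zero and the second does not rise in expectation.

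Deposits only lower $\Psi$. Every payoff is at most $uw$, so cancelling a positive payoff raises $\Psi$ by at most $\log(1+u)/\Gamma'+C_1$. Such a cancellation has conditional probability at most $F(\lambda_t)$. Writing $w_t$ for the wealth before round $t$, we obtain for $t>\sigma$
$$\mathbb E_n[\Psi(w_{t+1})\mid p_1,\dots,p_{t-1}]\le\Psi(w_t)-\mathbf 1\{w_t<w_+\}+CF(\lambda_t).$$
We have $\Psi\ge0$, $w_{\sigma+1}\ge B2^{-k^*}$ and $\mathbb E_n\sum_{t>n}F(\lambda_t)\le C_0$. Summing over $t$ gives
$$\mathbb E_n\#\{t>\sigma:w_t<w_+\}\le(1+\varepsilon)\frac{y_B}{\Gamma_0}+C.\tag{16}$$

**Step 4: Conclusion.** By safety, the drought costs at most one in expectation. A burst round with $w_t\ge w_+$ has expected gain $\Delta(\lambda_t)\ge\Delta_0-F(\lambda_t)$. Every other burst round has nonnegative expected gain. By (15) and (16), for all $n<N$ and all $m$,
$$\Delta_0m-\mathbb E_nD_{n+m}\le(1+2\varepsilon)\,\Delta_0\Big(\frac{\log N}I+\frac{y_B}{\Gamma_0}\Big)+C.$$
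Since $\varepsilon$ is arbitrary, the theorem follows. ∎
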